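# Random Features Beyond the Plug-in Rule: Minimax Feature Counts for Heteroscedastic Gaussian Processes

Claude

*Autonomous unpublished manuscript*

**Abstract:** Random features approximate a heteroscedastic Gaussian process by replacing its kernel with an average of $m$ sampled terms. Existing guarantees concern this plug-in rule. We determine what the best estimator achieves when the kernel is accessed only through independent bounded features. Let $\rho$ bound the total signal-to-noise ratio of the training set. For large $\rho$ and every $\varepsilon\le10^{-3}$, estimating the log-determinant in the marginal likelihood within $\varepsilon\rho$ takes
$$\Theta\big(\rho\log^2(1/\varepsilon)/\log\rho+\varepsilon^{-2}\big)$$
features in the worst case. The plug-in rule needs $\Omega(\rho/\varepsilon)$ features to make its bias this small. Our estimator covers every bounded feature map, design and noise profile. It also estimates the data-fit term for centered Gaussian observations whose covariance is at most a constant times that of the model. The posterior variance behaves differently: its minimax error has order $\min\{1,\sqrt{\rho/m}\}$, and the plug-in rule attains it. An arbitrarily mild chirp in the noise forces this rate on a family of periodic kernels for which constant noise does not. As a by-product, the von Neumann entropy of any distribution on the unit sphere of $\mathbb R^d$ can be estimated to fixed accuracy from $O(d/\log d)$ samples, which is optimal.

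**Keywords:** heteroscedastic Gaussian processes, random features, minimax estimation.

## 1 Introduction

A heteroscedastic Gaussian process (HGP) gives each observation its own noise variance. In robot learning, its posterior variance describes how tightly a motion must be followed, and its marginal likelihood is used to fit the noise and the kernel. Random features (RFs) [1] reduce both computations to an $m\times m$ matrix that can be updated as demonstrations arrive.

Caldarelli et al. [2] analysed this approximation for fixed hyperparameters. With $n$ noise variances of at least $\gamma n$ each, they bound the posterior error by $\gamma^{-1}m^{-1/2}$, up to logarithms and the scale of the features. Their likelihood-based training has no guarantee. Two questions remain. How many features does HGP inference need? And is substituting the sampled kernel into the exact formulas the right way to use them?

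Substitution has an evident limit. The sampled kernel has rank at most $m$, so it cannot reproduce a model with more than $m$ effective degrees of freedom. We show that this limit belongs to the rule. The features contain enough information to estimate the likelihood of a model whose effective dimension is much larger than $m$.

**Contributions** We consider all estimators that access the kernel through independent bounded features.

- We find, up to constant factors, the worst-case number of features needed for the log-determinant and the effective dimension. At fixed accuracy it is $\rho/\log\rho$. For error $\sqrt\rho$ it is $\rho\log\rho$, against at least order $\rho^{3/2}$ for the plug-in log-determinant.
- When the noise-whitened kernel matrix has bounded norm, $\rho^{1-c}$ features suffice at fixed accuracy. We determine $c$ up to a constant factor.
- We prove that the Monte Carlo rate is minimax for the posterior variance, and that heteroscedasticity alone can force it.
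- We extend the optimal sample complexity of entropy estimation from discrete distributions to arbitrary distributions on a sphere.

## 2 Related Work

**Guarantees for random features** Rudi and Rosasco [3] and Avron et al. [4] control the regularized kernel matrix in spectral order. In our notation, $O(\rho\log\rho/\varepsilon^2)$ features give relative error $\varepsilon$. Changing the sampling law can bring the count close to the effective dimension [4, 5], and frequencies can be calibrated to a downstream task [6]. These methods still substitute a low-rank kernel for the true one. Potapczynski et al. [7] showed that RFs bias the marginal likelihood, and removed the bias by randomized truncation. They do not determine the optimal number of features.

**Estimation from few samples** For discrete distributions, entropy and support size can be estimated before most symbols have been seen [8, 9, 10, 11]. Our feature count has the form of Wu and Yang's result for support size [11], and our likelihood lower bound adapts their moment-matching argument. Those upper bounds rely on symbol counts, which correspond to a known eigenbasis. Kong and Valiant [12, 13] estimate covariance spectra and regression errors through unbiased polynomial statistics, under moment conditions and a bounded covariance norm. They obtain sample-size exponents similar to that of Theorem 4.4(c). Our main upper bound assumes only that the sampled vector has bounded length.

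**Numerical linear algebra** Our estimator combines three known devices: RF preconditioning [14], Chebyshev approximation of matrix functions [15], and a fresh sample in each factor of a series for an inverse [16]. We show that their combination is statistically optimal.

## 3 Background: HGP Inference from Random Features

**HGP regression** We treat one output coordinate. The inputs $t_1,\dots,t_n$ lie in an arbitrary space. Let $K$ be the Gram matrix of a kernel $k$, let $\Sigma=\operatorname{diag}(\sigma_1^2,\dots,\sigma_n^2)$ hold the noise variances, and let $y$ be the observations. The posterior variance of the latent function is
$$v(t)=k(t,t)-k_t^\top(K+\Sigma)^{-1}k_t,\qquad k_t=(k(t_i,t))_{i\le n}.$$
Put $C=\Sigma^{-1/2}K\Sigma^{-1/2}$ and $z=\Sigma^{-1/2}y$. Twice the negative log marginal likelihood equals $\sum_i\log(2\pi\sigma_i^2)+L+Q$, where
$$L=\log\det(I+C),\qquad Q=z^\top(I+C)^{-1}z.$$
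For $u>0$, define $s(u)=\operatorname{tr}[C(C+uI)^{-1}]$. The *effective dimension* is $s=s(1)=\sum_iv(t_i)/\sigma_i^2$. Integrating each eigenvalue separately gives
$$L=\int_1^\infty s(u)\,\frac{du}{u}.\tag{1}$$

**Random features** Suppose that $k(t,t')=\mathbb E[\psi(\omega,t)\psi(\omega,t')]$. Then $C=\mathbb E[XX^\top]$ for the random vector
$$X=(\psi(\omega,t_i)/\sigma_i)_{i\le n}.$$
The *plug-in rule* replaces expectations by averages over independent draws $\omega_1,\dots,\omega_m$. We denote its outputs by $\tilde v$ and $\tilde L$.

## 4 Quantification of the Number of Features

An *estimator with $m$ features* is any possibly randomized function of $\omega_1,\dots,\omega_m$, the map $\psi$, the inputs, the noise variances and the observations. It has no other access to the law of $\omega$. Section 5 constructs our estimator, and Appendix B contains the proofs. Logarithms are natural, and implicit constants are absolute.

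### 4.1 Assumptions

**Assumption 4.1.** The features are real and satisfy $|\psi(\omega,t)|\le\alpha$.

**Assumption 4.2.** A number $\rho\ge1$ with $\alpha^2\sum_i\sigma_i^{-2}\le\rho$ is known.

**Assumption 4.3** (used only for $Q$)**.** The vector $y$ is centered Gaussian and independent of the features, with covariance at most $\beta(K+\Sigma)$.

The first two assumptions give $\|X\|^2\le\rho$ and $s\le L\le\rho$. The assumptions of [2] imply them with $\rho=\alpha^2/\gamma$. When $\alpha$ and the noise variances have constant order, $\rho$ has order $n$. An error $\varepsilon\rho$ in the log-likelihood is then an error of order $\varepsilon$ per observation.

### 4.2 Marginal Likelihood and Effective Dimension

Call estimates *$(\varepsilon,\zeta)$-accurate* if
$$|\hat s-s|\le\varepsilon s+\zeta\sqrt s,\qquad|\hat L-L|\le\varepsilon L+\zeta\sqrt s,\qquad|\hat Q-Q|\le\varepsilon Q+\beta\zeta\sqrt s.$$
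The last inequality is required only under Assumption 4.3.

**Theorem 4.4.** *Let Assumptions 4.1 and 4.2 hold, and let $0<\varepsilon\le1/2$ and $0<\eta\le1/4$. The estimator of Section 5 has the following guarantees.*

*(a) If $\rho\ge\rho_0(\eta)$ and $\varepsilon\ge\rho^{-\eta/20}$, it is $(\varepsilon,\rho^\eta)$-accurate with probability at least $1-\rho^{-\eta}$, using*
$$m=O\!\left(\frac{\rho\log^2(1/\varepsilon)}{\eta^2\log\rho}\right).$$

*(b) If $\rho\ge\rho_0$ and $\zeta>0$, it is $(\varepsilon,\zeta)$-accurate with probability at least $0.9$, using*
$$m=O\big(\rho\log(\rho/\varepsilon)+\rho/\zeta^2\big).$$

*(c) If $\|C\|\le\kappa$ for a known $\kappa\ge1$, and $\rho\ge\rho_0(\eta,\kappa,\varepsilon)$, it is $(\varepsilon,\rho^\eta)$-accurate with probability at least $1-\rho^{-\eta}$, using*
$$m\le\rho^{\,1-\eta/(30\sqrt\kappa\log(1/\varepsilon))}.$$

For fixed $\varepsilon$ and models with $s$ of order $\rho$, parts (a) and (c) use $o(s)$ features. In these two parts, a union bound lets one draw serve $\rho^{\eta/2}$ prespecified candidate models. The draw can therefore be reused to select hyperparameters and noise profiles from such a list.

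Let $m^*(\varepsilon,\rho)$ be the least $m$ for which some estimator achieves $|\hat L-L|\le\varepsilon\rho$ with probability at least $2/3$ on every model satisfying Assumptions 4.1 and 4.2. Define $m^*(\varepsilon,\rho,\kappa)$ by adding the restriction $\|C\|\le\kappa$.

**Theorem 4.5.** *For all sufficiently large $\rho$ and all $0<\varepsilon\le10^{-3}$,*
$$m^*(\varepsilon,\rho)=\Theta\!\left(\frac{\rho\log^2(1/\varepsilon)}{\log\rho}+\frac1{\varepsilon^2}\right).$$
*For $\kappa\ge8$, $0<\varepsilon\le10^{-3}$ and $\rho\ge\rho_0(\kappa,\varepsilon)$,*
$$m^*(\varepsilon,\rho,\kappa)=\rho^{\,1-\Theta(1/(\sqrt\kappa\log(1/\varepsilon)))}.$$
*Both statements also hold with $s$ in place of $L$. The lower bounds already hold for stationary kernels on a regular time grid with constant noise. On one such model, the plug-in rule has bias $L-\mathbb E\tilde L=\Omega(\rho\min\{1,\rho/m\})$.*

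The upper bounds use only $\|X\|^2\le\rho$, so the method also applies outside GP regression. For a random unit vector $X\in\mathbb R^d$, the von Neumann entropy is $H=-\operatorname{tr}(C\log C)$, where $C=\mathbb E[XX^\top]$. This is the kernel entropy studied by Bach [17].

**Corollary 4.6.** *There is an estimator such that, for every law on the unit sphere of $\mathbb R^d$ and all $m$ above an absolute constant, $m$ independent samples give*
$$|\hat H-H|=O\big(d/(m\log m)+m^{-1/20}\big)$$
*with probability at least $0.9$.*

For a fixed small $\varepsilon$ and large $d$, this gives error $\varepsilon$ from $O(d/(\varepsilon\log d))$ samples. The count is optimal even for laws on the coordinate vectors, where $H$ is the Shannon entropy [8, 9, 10].

### 4.3 Posterior Variance

The quantity $s$ is a weighted sum of posterior variances. The individual variances cannot be estimated as cheaply.

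**Theorem 4.7.** *(a) Under Assumptions 4.1 and 4.2, every test point $t$ satisfies*
$$\mathbb E|\tilde v(t)-v(t)|\le3\alpha^2\min\{1,\sqrt{\rho/m}\}.$$

*(b) Fix $0<h\le1/40$. For a sufficiently large odd $n$, take the inputs $t=0,\dots,n-1$ and the noise precisions*
$$\sigma_t^{-2}=1+h\cos(2\pi t^2/n).$$
*There is a finite family $\mathcal K_n$ of stationary $n$-periodic kernels with a common cosine feature map, satisfying $\alpha^2\le3$, $\|K\|\le1.1$ and Assumption 4.2 with $\rho=3n$. Every estimator with $m$ features satisfies*
$$\max_{k\in\mathcal K_n}\ \frac1n\sum_{t=0}^{n-1}\mathbb E|\hat v(t)-v(t)|=\Omega\big(h^6\min\{1,\sqrt{\rho/m}\}\big).$$

Part (a) replaces the factor $\gamma^{-1}$ in [2] by $\gamma^{-1/2}$. A bound of this order, up to a logarithm, can also be derived from spectral approximation [4]. The new content is part (b), which shows that no processing of the features improves it.

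The variation of the noise causes this lower bound. With the same kernels and $\sigma_t=1$, periodicity gives $v(t)=s/n$ at every grid point. Theorem 4.4(c) then recovers the entire profile to any fixed accuracy $\varepsilon$ from $n^{1-c(\varepsilon)}$ features. Under the chirp, small $\varepsilon$ requires order $n/\varepsilon^2$ features, however small the fixed amplitude $h$.

The same construction limits how far one draw can be reused when learning the noise.

**Corollary 4.8.** *Let $\mathcal K_n$ be the family above with $h=1/40$, and let $\varepsilon$ be below a suitable absolute constant. Suppose that an estimator satisfies $\mathbb E\sup_\Sigma|\hat L(\Sigma)-L(\Sigma)|\le\varepsilon n$ on every kernel in $\mathcal K_n$, with the supremum over all noise variances in $[1/2,2]^n$. Then $m=\Omega(n/\varepsilon)$.*

## 5 The Estimator

Split the features into a pilot of size $m_0$ and $p$ batches of sizes $b_1,\dots,b_p$. Let $\hat C_0,\dots,\hat C_p$ be the corresponding averages of $XX^\top$, with $\hat C_0=0$ if $m_0=0$. Given $\lambda\ge0$ and $u>0$, put
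$$P_u=\hat C_0+(\lambda+u)I,\qquad\hat A_i=P_u^{-1/2}(\hat C_i+uI)P_u^{-1/2}.$$
Conditionally on the pilot, the $\hat A_i$ are independent with mean $A=P_u^{-1/2}(C+uI)P_u^{-1/2}$. We estimate $A^{-1}$ by a matrix $\hat M$, in one of two ways.

**Chebyshev variant** Let $a=u/(2(\lambda+u))$, and let $T_p$ be the Chebyshev polynomial of degree $p$. Define
$$r(x)=\frac{T_p\big(\frac{2+a-2x}{2-a}\big)}{T_p\big(\frac{2+a}{2-a}\big)},\qquad\frac{1-r(x)}x=\sum_{j=0}^{p-1}q_jx^j,\qquad\hat M=\sum_{j=0}^{p-1}q_j\,\hat A_1\cdots\hat A_j.$$

**Neumann variant** Define $\hat M=\sum_{j=0}^{p-1}(I-\hat A_1)\cdots(I-\hat A_j)$.

Empty products equal $I$. In both variants, set $\hat R(u)=P_u^{-1/2}\hat MP_u^{-1/2}$ and $\hat s(u)=\operatorname{tr}[\hat R(u)\hat C_p]$. The outputs are
$$\hat s=\hat s(1),\qquad\hat L=\int_1^\infty\hat s(u)\frac{du}u,\qquad\hat Q=z^\top\hat R(1)z.$$
With $\ell=\log(2/\varepsilon)$ and $b^*=10^5\rho/\zeta^2$, Theorem 4.4 uses the following parameters.

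| Part | Variant | $p$ | $\lambda$ | $m_0$ | $b_i$ |
|---|---|---|---|---|---|
| (a) | Chebyshev | $\lfloor\frac\eta{12}\log\rho\rfloor$ | $p^2/(2\ell^2)$ | $\lceil105\rho\log\rho/\lambda\rceil$ | $\lceil\rho/\lambda\rceil$ |
| (b) | Neumann | $\lceil\log(1/\varepsilon)\rceil$ | $0$ | $\lceil105\rho\log\rho\rceil$ | $\lceil10\rho+2^{-i}b^*\rceil$ for $i<p$; $b_p=\lceil10\rho+b^*\rceil$ |
| (c) | Chebyshev | $\lceil\sqrt{2\kappa}\,\ell\rceil$ | $\kappa$ | $0$ | $\lceil\rho^{1-\eta/(4p)}\rceil$ |

**Why fewer features suffice** The pilot only has to learn the eigenvalues above $\lambda$, which costs about $\rho\log\rho/\lambda$ features. The remaining condition number is $O(\lambda)$, so degree $O(\sqrt\lambda\log(1/\varepsilon))$ controls the bias. A batch is too small to approximate $A$, and each factor may multiply the variance by a constant. However, one feature changes each product only by a rank-one matrix, so the trace has standard deviation at most $e^{O(p)}\sqrt s$. We can thus afford a degree proportional to $\log\rho$, and hence $\lambda$ of order $\log^2\rho/\log^2(1/\varepsilon)$.

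## 6 Limitations

The lower bounds concern estimators that learn the kernel from independent features. They do not restrict methods that evaluate the kernel or choose their own sampling law. Optimality is in the worst case for a given $\rho$. The guarantee for $Q$ needs Assumption 4.3, and we do not prove convergence of the iterative noise-fitting procedure in [2]. Our constants are large and we report no experiments, so the results do not establish a speedup at practical sizes.

## 7 Conclusion

Under independent feature access, the plug-in rule is minimax for the posterior variance of an HGP and suboptimal for its log-determinant. A preconditioned polynomial in the same features attains the optimal count for the latter, which can be smaller than the effective dimension. It remains data-independent and supports incremental updates.

## A The Estimator in Preconditioned Form

Fix $u>0$ and condition on the pilot. Define
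$$Z=P_u^{-1/2}X,\qquad B=\mathbb E[ZZ^\top],\qquad\hat B_i=P_u^{-1/2}\hat C_iP_u^{-1/2}.$$
Then $0\preceq B\preceq A$, $\hat A_i-A=\hat B_i-B$, and $\hat s(u)=\operatorname{tr}(\hat M\hat B_p)$. Since $\|Z\|^2\le\rho/(\lambda+u)$,
$$\mathbb E\|Z\|^4\le\frac{\rho\operatorname{tr}B}{\lambda+u},\qquad\mathbb E(\hat B_i-B)^2\preceq\frac{\rho}{b_i(\lambda+u)}B.\tag{2}$$

We say that the estimator has *bias $\delta$ and spread $\Gamma$ at $u$* if:

1. $(1-\delta)(C+uI)^{-1}\preceq\mathbb E\hat R(u)\preceq(1+\delta)(C+uI)^{-1}$;
2. each of $\operatorname{Var}\hat s(u)$, $\mathbb E\|\hat M-\mathbb E\hat M\|_F^2$ and $\operatorname{Var}\operatorname{tr}(G\hat M)$ is at most $\Gamma^2$, for every fixed $G$ with $\|G\|\le1$.

Because $\hat C_p$ is independent of $\hat R(u)$, the first condition implies $|\mathbb E\hat s(u)-s(u)|\le\delta s(u)$.

## B Proofs of the Main Results

### B.1 Auxiliary Propositions

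These propositions are conditional on the pilot and use only $\|X\|^2\le\rho$.

**Proposition B.1.** *Let $F_1,\dots,F_j$ be built from distinct batches of sizes $n_1,\dots,n_j$. Suppose that each $F_i$ is a fixed symmetric matrix plus or minus its batch average of $ZZ^\top$, and that $\mathbb EF_i^2\preceq w_i^2I$. Put $F=F_1\cdots F_j$. For $\|G\|\le1$, both $\operatorname{Var}\operatorname{tr}(GF)$ and $\mathbb E\|F-\mathbb EF\|_F^2$ are at most*
$$\mathbb E\|Z\|^4\sum_{i=1}^j\frac1{n_i}\prod_{l\ne i}w_l^2.$$

*Proof.* Replacing one vector $Z$ of batch $i$ by zero changes $F$ by
$$\pm n_i^{-1}(F_1\cdots F_{i-1}Z)(F_j\cdots F_{i+1}Z)^\top.$$
The Frobenius norm of this matrix, and the absolute value of its trace against $G$, are at most $n_i^{-1}$ times the product of the two vector norms. Given $Z$, the two vectors are independent. Also, $\mathbb E\|F_lx\|^2\le w_l^2\,\mathbb E\|x\|^2$ whenever $x$ is independent of $F_l$. Removing the factors one at a time bounds the mean squared change by $n_i^{-2}\mathbb E\|Z\|^4\prod_{l\ne i}w_l^2$. Sum over all samples and apply Lemma C.1. ∎

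**Proposition B.2.** *Consider the Chebyshev variant with $\lambda>0$ and equal batch sizes $b$. Suppose that*
$$\tfrac12(C+\lambda I)\preceq\hat C_0+\lambda I\preceq2(C+\lambda I).\tag{3}$$
*Put $w^2=4+2\rho/(b\lambda)$. At every $u>0$, the estimator has bias and spread*
$$\delta=2\exp\Big(-p\sqrt{\tfrac u{\lambda+u}}\Big),\qquad\Gamma=(8w)^p\sqrt{\frac{\lambda\,s(\lambda+u)}{\lambda+u}}.$$

*Proof.* By (3),
$$\tfrac12(C+(\lambda+u)I)\preceq P_u\preceq\tfrac{2(\lambda+u)}u(C+uI).$$
Hence $aI\preceq A\preceq2I$ and $\operatorname{tr}B\le2s(\lambda+u)$. On $[a,2]$,
$$|r(x)|\le2\left(\frac{1-\sqrt{a/2}}{1+\sqrt{a/2}}\right)^p\le2e^{-p\sqrt{2a}}=\delta.$$
Independence gives $\mathbb E\hat M=A^{-1}(I-r(A))$, which proves the bias bound.

All roots of $r$ are positive and $r(0)=1$, so its coefficients alternate in sign. Using $a\le1/2$, $w\ge1$, and $1\le T_p(x)\le(2x)^p$ for $x\ge1$, we obtain
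$$\sum_j|q_j|w^{j+1}\le r(-w)\le\Big(\frac{2(2+a+2w)}{2-a}\Big)^p\le(6w)^p.\tag{4}$$

Put $\tau^2=\lambda s(\lambda+u)/(\lambda+u)$. By (2), both $\mathbb E\hat A_i^2$ and $\mathbb E\hat B_i^2$ are at most $w^2I$, and $\mathbb E\|Z\|^4/b\le w^2\tau^2$. For a product of $j\le p$ such factors, the bound in Proposition B.1 is therefore at most $pw^{2j}\tau^2$. The term with coefficient $q_j$ has $j$ factors in $\hat M$ and $j+1$ factors in $\hat s(u)$. The triangle inequality in $L^2$ and (4) give spread at most $\sqrt p\,(6w)^p\tau\le(8w)^p\tau$. ∎

**Proposition B.3.** *Consider the Neumann variant with the parameters of part (b). Suppose that $-\frac14(C+I)\preceq\hat C_0-C\preceq\frac14(C+I)$. At every $u\ge1$, the estimator has bias $3^{-p}$ and spread $17\sqrt{\rho s/(ub^*)}$.*

*Proof.* We have $\frac34(C+uI)\preceq P_u\preceq\frac54(C+uI)$. Thus $\|I-A\|\le1/3$, $\|B\|\le4/3$ and $\operatorname{tr}B\le4s/3$. The bias bound follows from $\mathbb E\hat M=A^{-1}(I-(I-A)^p)$.

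Since $b_i\ge10\rho$, equation (2) gives
$$\mathbb E(I-\hat A_i)^2\preceq(\tfrac19+\tfrac2{15})I\preceq\tfrac14I,\qquad\mathbb E\hat B_p^2\preceq2I.$$
For the $j$th term of $\hat M$, with or without the final factor $\hat B_p$, the bound in Proposition B.1 is at most
$$\frac{4\rho s}{3ub^*}\Big(2\cdot4^{1-j}\sum_{i=1}^j2^i+4^{-j}\Big)\le\frac{68}3\,2^{-j}\,\frac{\rho s}{ub^*}.$$
Summing the square roots over $j\ge0$ proves the claim. ∎

### B.2 Proof of Theorem 4.4 (Accuracy of the Estimator)

Condition on a pilot for which $A\preceq2I$ at $u=1$, and for which the estimator has bias $\varepsilon$ and spread $\Gamma(u)$ at every $u\ge1$. By (1) and Minkowski's inequality,
$$|\mathbb E\hat L-L|\le\varepsilon L,\qquad\sqrt{\operatorname{Var}\hat L}\le\int_1^\infty\Gamma(u)\frac{du}u.\tag{5}$$
The integral is finite in each case below, which also justifies exchanging it with the expectation.

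For the data-fit term, $|\mathbb E[\hat Q\mid z]-Q|\le\varepsilon Q$. Under Assumption 4.3, the vector $g=P_1^{-1/2}z$ is centered Gaussian with covariance $G\preceq\beta A\preceq2\beta I$. Write $D=\hat M-\mathbb E\hat M$, so that $\hat Q-\mathbb E[\hat Q\mid z]=g^\top Dg$. The second moment of a Gaussian quadratic form gives
$$\mathbb E(g^\top Dg)^2\le\mathbb E(\operatorname{tr}GD)^2+2\|G\|^2\,\mathbb E\|D\|_F^2\le12\beta^2\Gamma(1)^2.\tag{6}$$

*Part (a).* For large $\rho$, the restriction on $\varepsilon$ gives $1\le\lambda\le\log^2\rho$. By Lemma C.2, condition (3) fails with probability at most $8(1+\rho)\rho^{-3}\le1/\rho$. When it holds, Proposition B.2 gives bias at most $2e^{-p/\sqrt{2\lambda}}=\varepsilon$ for $u\ge1$. Since $w^2\le6$, we have $(8w)^p\le20^p\le\rho^{\eta/4}$. Therefore
$$\Gamma(u)\le\rho^{\eta/4}\sqrt s\,\min\{1,\sqrt{\lambda/u}\},\qquad\int_1^\infty\Gamma(u)\frac{du}u\le(2+\log\lambda)\rho^{\eta/4}\sqrt s.\tag{7}$$
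By (5), (6) and Chebyshev's inequality, the total failure probability is at most
$$\rho^{-1}+\big(13+(2+\log\lambda)^2\big)\rho^{-3\eta/2}\le\rho^{-\eta}.$$
The number of features is $m_0+pb_1=O(\rho\log\rho/\lambda)$, as claimed.

*Part (b).* Lemma C.2, with $\lambda=1$, gives the hypothesis of Proposition B.3 except with probability $1/\rho$. The bias is $3^{-p}\le\varepsilon$. Put $\Gamma_1=17\sqrt{\rho s/b^*}$. The three mean squared fluctuations are at most $\Gamma_1^2$, $4\Gamma_1^2$ and $12\beta^2\Gamma_1^2$. The failure probability is thus at most $\rho^{-1}+17^3/10^5\le0.1$. The number of features is at most $m_0+p(10\rho+1)+2b^*$.

*Part (c).* Condition (3) holds with $\hat C_0=0$ because $\|C\|\le\lambda$. The bias is at most $2e^{-p/\sqrt{2\kappa}}\le\varepsilon$. Here $w^2\le6\rho^{\eta/(4p)}$, so $(8w)^p\le20^p\rho^{\eta/8}\le\rho^{\eta/4}$ for large $\rho$. Thus (7) and the probability bound of part (a) hold again. Finally, $p\le6\sqrt\kappa\log(1/\varepsilon)$, and $m=pb_1\le\rho^{1-\eta/(5p)}$ for large $\rho$. ∎

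### B.3 Proof of Theorem 4.5 (Optimal Number of Features)

**Upper bounds** Apply Theorem 4.4 with accuracy $\varepsilon/2$ and $\eta=1/4$, recalling that $s\le L\le\rho$. For $\varepsilon\ge\rho^{-1/100}$, use part (a). For smaller $\varepsilon$, use part (b) with $\zeta=\varepsilon\sqrt\rho/2$. In that range, $\log(\rho/\varepsilon)=O(\log^2(1/\varepsilon)/\log\rho)$. Part (c) gives the bound involving $\kappa$.

**The hard models** Let $N=2\lfloor\rho/8\rfloor$ and $n=2N+1$. Use the inputs $0,\dots,n-1$ and the noise variance $n/(2N)$. A feature is $\sqrt2\cos(2\pi jt/n+\varphi)$, where $\varphi$ is an independent uniform phase and $j\in\{1,\dots,N\}$ has probability $x_j/N$.

Then $\alpha^2\sum_i\sigma_i^{-2}=4N\le\rho$. The matrix $C$ has one zero eigenvalue and has each $x_j$ as a double eigenvalue. The target is therefore $2\sum_jf(x_j)$, with $f(x)=\log(1+x)$ for $L$ and $f(x)=x/(1+x)$ for $s$.

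**Lemma B.4.** *Let $\Lambda\ge4$, let $p\ge1$ be an integer, and put $\Delta=e^{-4p/\sqrt\Lambda}$. There are random variables $U_+,U_-\in[0,\Lambda]$ with mean $1$ and equal moments up to order $p$ such that, for both choices of $f$,*
$$\mathbb Ef(U_+)-\mathbb Ef(U_-)\ge\Delta\log2/6.$$

*Proof.* We use Chebyshev's formula [18, §2.11]: for $\xi=\cosh\theta>1$ with $\theta>0$, the best uniform approximation of $1/(\xi-x)$ on $[-1,1]$ by polynomials of degree at most $p$ has error $e^{-p\theta}/(\xi^2-1)$.

For $1/(x+2)$ on $[1,\Lambda]$, an affine change of variable gives $\xi=1+6/(\Lambda-1)\le3$ and $\theta\le\sqrt{2(\xi-1)}\le4/\sqrt\Lambda$. The best error is then $e^{-p\theta}/(3(\xi+1))\ge\Delta/12$.

Take $p+2$ equioscillation points $a_i$ of this error. Let $\nu$ be the signed measure representing the divided difference at these points, scaled to total variation $2$. Its weights alternate in sign, and it annihilates polynomials of degree at most $p$. Hence $\nu=\nu_+-\nu_-$ for two probability measures. After a choice of sign, $\int(x+2)^{-1}d\nu\ge\Delta/6$.

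By the formula for divided differences of $1/(x+u)$, the integral $\int(x+u)^{-1}d\nu$ is a fixed positive multiple of $\prod_i(a_i+u)^{-1}$. It is therefore positive for $u\ge1$, and at least $\Delta/6$ for $1\le u\le2$.

Give $U_\pm$ the law $x^{-1}\nu_\pm(dx)$ on $[1,\Lambda]$, with the remaining mass at $0$. The moment conditions follow, and the gap equals $\int f(x)x^{-1}d\nu$. Finally, $f(x)/x$ is either $(x+1)^{-1}$ or $\int_1^\infty(x+u)^{-1}du/u$. ∎

**Lemma B.5.** *Let $\rho$ be large, $4\le\Lambda\le N^{1/4}$, and $\Delta=e^{-4p/\sqrt\Lambda}\ge N^{-1/8}$. Suppose that an estimator has error at most $\rho\Delta/50$ with probability at least $2/3$ on every hard model with $\|C\|\le2\Lambda$. Then $m>pN^{1-2/p}/(100\Lambda)$.*

*Proof.* Suppose otherwise. Under hypothesis $\pm$, draw independent copies $U_1,\dots,U_N$ of $U_\pm$. Let $\bar U$ be their mean, and put $x_j=U_j/\bar U$.

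Both $U_j$ and $f(U_j)$ have variance at most $\Lambda$. With probability $1-o(1)$, both sample means are within $N^{-1/4}$ of their expectations. On this event $\|C\|\le2\Lambda$. Since $|xf'(x)|\le1$, the target is also within $O(N^{3/4})=o(\rho\Delta)$ of $2N\,\mathbb Ef(U_\pm)$. By Lemma B.4, these two values differ by at least $\rho\Delta/18$.

Now observe independent Poisson counts with means $8mU_j/N$. Given their total, a random ordering of the counted indices is an independent sample from $(x_j/N)_j$. On the event above, the total is less than $m$ with probability at most $0.02$, by the Poisson Chernoff bound. Run the estimator on the first $m$ indices, with simulated phases, and choose the hypothesis whose value is nearer to the estimate. This test errs with probability at most $1/3+0.02+o(1)$ under each hypothesis.

On the other hand, apply Lemma C.3 with $\Xi=8m\Lambda/N$. Our assumption on $m$ gives $2e\Xi/p\le\frac12N^{-2/p}$. The two laws of the count vector are therefore within $N\cdot N^{-2}$ in total variation. No such test can exist. ∎

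**Lower bounds** Put $\ell'=\log(1/(50\varepsilon))$. For $\varepsilon\le10^{-3}$, we have $\ell'\ge2$ and $\ell'=\Theta(\log(1/\varepsilon))$.

For $\varepsilon\ge\rho^{-1/100}$, use Lemma B.5 with $p=\lceil\log N\rceil$ and $\Lambda=(4p/\ell')^2$. Then $\Delta=50\varepsilon$, and $m^*=\Omega(\rho\log^2(1/\varepsilon)/\log\rho)$. Monotonicity in $\varepsilon$ extends this bound, with another constant, to $\varepsilon\ge1/\rho$.

Next, set half of the $x_j$ to $1+\tau$ and the others to $1-\tau$. Then
$$L=N\log(4-\tau^2),\qquad s=N\Big(2-\frac4{4-\tau^2}\Big).$$
Between $\tau=1/2$ and $\tau=1/2+40\varepsilon$, each changes by at least $10\varepsilon N>2\varepsilon\rho$. The two feature laws have Kullback–Leibler divergence $O(\varepsilon^2)$. Pinsker's inequality gives $m^*=\Omega(\varepsilon^{-2})$. For $\varepsilon<1/\rho$ this term dominates the other one, so the first formula follows.

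For the second formula, use Lemma B.5 with $\Lambda=\kappa/2$ and $p=\lfloor\sqrt\Lambda\,\ell'/4\rfloor\ge1$. Then $\Delta\ge50\varepsilon$, and $m^*\ge\rho^{1-3/p}$ for large $\rho$.

**Bias of the plug-in rule** Take all $x_j=1$, so that $L=2N\log2$. A feature with index $j$ gives a vector of squared length $2N$ in the $j$th eigenplane. Let $W_j$ be $N/m$ times the number of such features. Concavity within each plane gives $\tilde L\le2\sum_j\log(1+W_j)$. Since $\mathbb EW_1=1$,
$$L-\mathbb E\tilde L\ge2N\,\mathbb E\big[\log2+\tfrac12(W_1-1)-\log(1+W_1)\big]=\Omega\big(N\,\mathbb E\min\{1,(W_1-1)^2\}\big).$$
If $m\le N$, then $\Pr(W_1=0)\ge1/4$. If $m>N$, the binomial moments give $\mathbb E(W_1-1)^2=(N-1)/m$ and $\mathbb E(W_1-1)^4\le4(N/m)^2$. The Paley–Zygmund inequality then gives $(W_1-1)^2\ge N/(4m)$ with constant probability. Both cases yield the stated bias. ∎

### B.4 Proof of Corollary 4.6 (Entropy)

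Here $\rho=\operatorname{tr}C=1$, so $(1+u)^{-1}\le s(u)\le\min\{d,1/u\}$. Integrating each eigenvalue separately gives
$$H=\int_0^\infty\big(s(u)-(1+u)^{-1}\big)\,du.$$
Use the Chebyshev variant with $p=\lfloor\log m/12\rfloor$, $m_0=\lfloor m/2\rfloor$, $b=\lfloor m/(2p)\rfloor$ and $\lambda=300\log m/m$. Define
$$\hat H=\int_0^m\hat s(u)\,du-\log(1+m).$$
By Lemma C.2, condition (3) holds with probability at least $1-1/m$. Also $w^2\le6$. Truncating the integral at $m$ costs at most $1/m$. By Proposition B.2, the remaining bias is at most
$$2d\int_0^\lambda e^{-p\sqrt{u/(2\lambda)}}du+2e^{-p/\sqrt2}\int_\lambda^m\frac{du}u\le\frac{8d\lambda}{p^2}+O(m^{-1/20}).$$
The first term is $O(d/(m\log m))$. The standard deviation is at most
$$20^p\int_0^m\frac{\sqrt\lambda}{\lambda+u}\,du=O(m^{-1/4}\log^{3/2}m).$$
Chebyshev's inequality completes the proof. ∎

### B.5 Proof of Theorem 4.7 (Posterior Variance)

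**Upper bound** Put $Y=\psi(\omega,t)$. Then
$$v(t)=\min_{c\in\mathbb R^n}\big\{\mathbb E(Y-c^\top X)^2+\|c\|^2\big\}\le\alpha^2.$$
Let $c$ be the minimizer and put $R=Y-c^\top X$. We have $\mathbb E[RX]=c$, $\mathbb ER^2\le\alpha^2$ and $|R|\le\alpha(1+\sqrt\rho)$.

Write $\mathbb E_m$ for the sample average and put $g=\mathbb E_m[RX]-c$. Completing the square in the empirical problem gives
$$\tilde v(t)-v(t)=(\mathbb E_m-\mathbb E)R^2-g^\top(I+\mathbb E_m[XX^\top])^{-1}g.$$
The first term has mean absolute value at most $\alpha^2(1+\sqrt\rho)/\sqrt m$. The quadratic form lies between $0$ and $\|g\|^2$, and $\mathbb E\|g\|^2\le\alpha^2\rho/m$. This proves (a) for $m\ge\rho$. For $m<\rho$, both variances lie in $[0,\alpha^2]$.

**A focusing construction** The lower bound uses a principle from optics, the time lens [19]: multiplication by a chirp, followed by convolution with the opposite chirp, concentrates each frequency at one time.

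Index vectors by $\mathbb Z_n$. Put $\mathrm e(x)=\exp(2\pi ix/n)$ and $f_j(t)=\mathrm e(jt)/\sqrt n$. Define
$$D=\operatorname{diag}(\mathrm e(t^2)),\qquad V_{tt'}=\mathrm e(-(t-t')^2)/\sqrt n.$$
For odd $n$, a quadratic Gauss sum whose leading coefficient is coprime to $n$ has modulus $\sqrt n$. Hence $V$ is a symmetric unitary circulant matrix. Direct summation gives
$$(VDf_j)(t)=\mathrm e(-t^2)\,\mathbf 1[j=-2t],\qquad(V^*D^*f_j)(t)=\mathrm e(t^2)\,\mathbf 1[j=2t].\tag{8}$$
Every other product of at most two factors from $\{V,V^*,D,D^*\}$ maps $f_j$ to a vector whose entries have modulus $n^{-1/2}$. For $VD^*$ and $V^*D$, this is another Gauss sum. For the remaining products, it holds because $f_j$ is an eigenvector of $V$ and $D$ is diagonal.

The noise in the theorem satisfies $\Sigma^{-1}=I+\frac h2(D+D^*)$. Define a real circulant covariance by $K_0^{-1}=I+\frac h2(V+V^*)$. The posterior covariance on the grid is
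$$\Pi_0=(K_0^{-1}+\Sigma^{-1})^{-1}=\frac12\sum_{l\ge0}\Big(-\frac h4(V+V^*+D+D^*)\Big)^l.$$
The terms with $l\ge3$ have total norm at most $h^3/(2(1-h))\le h^2/78$. For $t\ne0$ we have $2t\ne-2t$ in $\mathbb Z_n$. Equation (8) therefore gives, for large $n$,
$$|(\Pi_0f_{-2t})(t)|\ge\frac{h^2}{32}-\frac{h^2}{78}-O(n^{-1/2})\ge\frac{h^2}{64}.\tag{9}$$

**The family of kernels** Let $x_j^0$ be the eigenvalue of $K_0$ at $f_j$, and put $\delta=\frac{h^2}{256}\min\{1,\sqrt{n/m}\}$. For $\xi\in[0,1]^{\mathbb Z_n}$ with $\xi_0=0$ and $\xi_j=\xi_{-j}$, let $\bar\xi$ be its mean and define
$$x_j=x_j^0+\delta(\xi_j-\bar\xi),\qquad k_\xi(t,t')=\frac1n\sum_{j=0}^{n-1}x_j\cos\frac{2\pi j(t-t')}n.$$
All $x_j$ lie in $[0.9,1.1]$, and their mean $\bar x$ does not depend on $\xi$. The common feature map is $\sqrt{2\bar x}\cos(2\pi jt/n+\varphi)$, with $\Pr(j)=x_j/(n\bar x)$ and a uniform phase. Let $\mathcal K_n$ consist of the kernels with binary $\xi$. The stated bounds on $\alpha$, $\|K\|$ and $\rho$ follow.

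The posterior covariance $\Pi_\xi=(K_\xi^{-1}+\Sigma^{-1})^{-1}$ has norm at most $1$. The resolvent identity gives
$$\|\Pi_\xi-\Pi_0\|\le\|K_\xi^{-1}-K_0^{-1}\|\le2\delta.$$
Thus (9) holds for every $\Pi_\xi$, with lower bound $h^2/128$.

Fix $t\ne0$ and vary the common value $\theta=\xi_{2t}=\xi_{-2t}$. Differentiating the inverse yields
$$\frac{\partial v_\xi(t)}{\partial\theta}=\delta\sum_j\Big(\mathbf 1[j=\pm2t]-\frac2n\Big)\frac{|(\Pi_\xi f_j)(t)|^2}{x_j^2}\ge\delta\Big(\frac{h^4}{1.21\cdot2^{14}}-\frac3n\Big)\ge\frac{\delta h^4}{2^{15}}.$$
Here we used $\sum_j|(\Pi_\xi f_j)(t)|^2\le1$ and took $n$ large.

Let $\xi,\xi'$ be binary vectors that differ only at $\pm2t$. Their variances at $t$ differ by at least $\delta h^4/2^{15}$. Their feature laws have $\chi^2$-divergence at most $3\delta^2/n$. By Pinsker's inequality, the laws of $m$ features are within $1/2$ in total variation. Every estimator therefore satisfies
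$$\mathbb E_\xi|\hat v(t)-v_\xi(t)|+\mathbb E_{\xi'}|\hat v(t)-v_{\xi'}(t)|\ge\delta h^4/2^{16}.$$
Averaging over binary $\xi$ and summing over $t\ne0$ proves (b). ∎

### B.6 Proof of Corollary 4.8 (All Noise Profiles)

Regard $L_\xi$ as a function of the precision vector $w\in[1/2,2]^n$. With $\Pi=(K_\xi^{-1}+\operatorname{diag}w)^{-1}$, its gradient is $\operatorname{diag}\Pi$. Its Hessian is $-\Pi\circ\Pi$, where $\circ$ is the entrywise product. Since $\|\Pi\|\le1$, the Hessian lies between $-I$ and $0$.

Let $\xi$ be the true index, and put $\mathcal E=\sup_w|\hat L(w)-L_\xi(w)|$. Choose a binary $\hat\xi$ minimizing $\sup_w|\hat L(w)-L_{\hat\xi}(w)|$. Then $F=L_{\hat\xi}-L_\xi$ satisfies $|F|\le2\mathcal E$, and its Hessian has norm at most $1$.

At the chirped precisions $w_0$, the gradient of $F$ is $v_{\hat\xi}-v_\xi$. For $\varepsilon\le1/16$, the point $w_0+\sqrt\varepsilon\operatorname{sign}(v_{\hat\xi}-v_\xi)$ lies in the box. Taylor's formula gives
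$$\sqrt\varepsilon\,\|v_{\hat\xi}-v_\xi\|_1\le4\mathcal E+\varepsilon n/2.$$
Hence $\mathbb E\|v_{\hat\xi}-v_\xi\|_1\le4.5\sqrt\varepsilon\,n$ for every $\xi$. For small $\varepsilon$, Theorem 4.7(b) now forces $m=\Omega(n/\varepsilon)$. ∎

## C Concentration Results

**Lemma C.1** (Efron–Stein; [20, Theorem 3.1], applied to each coordinate)**.** *Let $T$ be a square-integrable vector-valued function of independent variables. For each $l$, let $T_l$ be a square-integrable function that does not depend on the $l$th variable. Then $\mathbb E\|T-\mathbb ET\|_2^2\le\sum_l\mathbb E\|T-T_l\|_2^2$.*

**Lemma C.2.** *For every $\lambda>0$, with probability at least $1-8(1+\rho/\lambda)e^{-\lambda m_0/(35\rho)}$,*
$$-\tfrac14(C+\lambda I)\preceq\hat C_0-C\preceq\tfrac14(C+\lambda I).$$

*Proof.* We use the following form of Bernstein's inequality [21, Theorem 7.7.1]. Let $Y$ be a sum of independent centered symmetric matrices of norm at most $\tau$, with $\mathbb EY^2\preceq W$. For $x\ge\|W\|^{1/2}+\tau/3$,
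$$\Pr(\lambda_{\max}(Y)\ge x)\le\frac{4\operatorname{tr}W}{\|W\|}\exp\Big(-\frac{x^2/2}{\|W\|+\tau x/3}\Big).$$

Take $Y=\pm(C+\lambda I)^{-1/2}(\hat C_0-C)(C+\lambda I)^{-1/2}$ and $\tau=\rho/(\lambda m_0)$. Then $\mathbb EY^2\preceq\tau C(C+\lambda I)^{-1}$. Obtain $W$ by raising the largest eigenvalue of this last matrix to $\tau$. We have $\|W\|=\tau$ and $\operatorname{tr}W\le\tau(1+\rho/\lambda)$. If $\tau\le1/20$, take $x=1/4$. Otherwise the claimed probability bound is negative and holds trivially. ∎

The next estimate is the moment-matching device of [10, 11].

**Lemma C.3.** *Suppose that two random means in $[0,\Xi]$ have equal moments up to order $p$, and that $2e\Xi/p\le1/2$. The corresponding Poisson mixtures are within $(2e\Xi/p)^p$ in total variation.*

*Proof.* Expand $e^{-x}x^j/j!$ in powers of $x$. Moments of order $l\le p$ cancel, and those of order $l>p$ differ by at most $\Xi^l$. Summing over $j$ bounds the distance by
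$$\sum_{l>p}\frac{(2\Xi)^l}{l!}\le\sum_{l>p}(2e\Xi/p)^l\le(2e\Xi/p)^p.\qquad∎$$

## D Computation and Online Updates

Let $X_1,\dots,X_m$ be the sampled vectors. Each matrix used to compute the estimator preserves their span and acts as a scalar on its orthogonal complement. The outputs therefore depend only on
$$X_a^\top X_b=\sum_i\frac{\psi(\omega_a,t_i)\psi(\omega_b,t_i)}{\sigma_i^2},\qquad X_a^\top z=\sum_i\frac{\psi(\omega_a,t_i)y_i}{\sigma_i^2},\qquad\|z\|^2=\sum_i\frac{y_i^2}{\sigma_i^2}.$$
Up to normalization, the first two are the statistics maintained in [2, Appendix D]. A new observation updates all three in $O(m^2)$ operations. In an orthonormal basis of the span, evaluating $\hat Q$ or one value of $\hat s(u)$ takes $O(pm^3)$ operations.

The integral defining $\hat L$ can be replaced by $\varepsilon\sum_{j=0}^J\hat s(e^{j\varepsilon})$, with $J=\lceil\varepsilon^{-1}\log((1+\rho)/\varepsilon)\rceil$. Indeed, $s(u)$ is decreasing, $s(1)\le L$, and $s(u)\le\operatorname{tr}C/u\le(1+\rho)L/u$. The corresponding sum of exact values therefore lies between $(1-\varepsilon)L$ and $(1+\varepsilon)L$. The spread bounds in Appendix B.2 are also decreasing in $u$, so their sums exceed their integrals by at most the first term. Theorem 4.4 thus holds for the finite sum, after changing $\varepsilon$ and $\zeta$ by constant factors.
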